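\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Pair Approximation for Processor Sharing with Exponential Replicas Is Exact in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{redundancy; processor sharing; heavy traffic; mean field approximation; pair approximation}

\begin{document}

\begin{abstract}
No formula is known for the queue length distribution of a redundancy-$d$ system whose servers use Processor Sharing (PS). Gast and Van Houdt proposed a mean field approximation and a pair approximation for this system. Their simulations indicate that neither equals the many-server limit, and that the second is far more accurate than the first.

In this paper we determine the error of both approximations in heavy traffic. We assume a fixed number $d\ge2$ of i.i.d.\ exponential replicas, a load $\lambda$ tending to one, and a number of servers that is at least a suitable power of $1/(1-\lambda)$. We prove that the pair approximation becomes exact. Its \emph{absolute} error on the mean queue length tends to zero, although this mean diverges. Its \emph{relative} error on the probability of each queue length, up to any fixed multiple of the mean, also tends to zero. The mean field approximation instead underestimates the mean by an explicit constant, which is about $0.1509$ for $d=2$. The proof gives the mean queue length itself up to an additive $o(1)$.
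\end{abstract}

\maketitle

\section{Introduction}

A common way to reduce latency is to send replicas of a job to several servers and to cancel the others when one finishes \cite{dean}. In the basic model of this practice, called redundancy-$d$, each job picks $d$ of $n$ servers at random and its replicas have independent exponential sizes.

How much is known about this model depends on the service discipline. With First-Come-First-Served (FCFS) servers the steady state has a product form \cite{gardner,bonald}, which has been used to obtain heavy-traffic limits for fixed $n$ \cite{cardinaels}. The response time for large $n$ was computed in \cite{gardner} under an independence conjecture that was proved in \cite{shneer}. Logarithmic heavy-traffic laws for related large systems appear in \cite{hellemans}. With Processor Sharing (PS) servers, published results mainly concern stability \cite{anton,raaijmakers}.

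The closest work to ours is that of Gast and Van Houdt \cite{GVH}, who approximate the queue length distribution under PS. Their \emph{mean field approximation} treats servers that share a job as independent. Their \emph{pair approximation} tracks the joint queue lengths at the servers of a job and neglects dependence at larger distances. With $d=2$, $10^5$ servers and load $0.9$, they report a simulated mean queue length of $3.3890$, against $3.3377$ for the mean field and $3.3875$ for the pair approximation. Both errors persist as $n$ grows, and both increase over the loads they tested. The discipline matters most at high load, so one would like to know whether the approximations can be trusted there. We are not aware of an earlier error estimate for either of them.

In this paper \textbf{we prove that, for PS servers and i.i.d.\ exponential replicas, the pair approximation is exact in heavy traffic and the mean field approximation is not.} Here $d\ge2$ is fixed, the load $\lambda$ tends to one, and $n\ge(1-\lambda)^{-A}$ for a large enough constant $A$.

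Our first contribution concerns the pair approximation. Each of its fixed points with finite variance gives the mean queue length up to $o(1)$. It also gives the probability of each queue length of order at most $\ln(1/(1-\lambda))$ up to a factor $1+o(1)$. This includes probabilities that are exponentially small in the mean.

Our second contribution is the limiting error of the mean field approximation, an explicit positive constant. For loads close to one, this proves the inexactness observed in \cite{GVH}. Both results come from an expansion of the true mean queue length that includes the constant term.

The proof also explains the difference between the two approximations. Let $m$ be the mean queue length. The rate at which a replica is cancelled varies with its age by a relative amount of order $1/m$. The idle probability is fixed by the load and is determined by a product of about $m$ ratios of rates, so this small variation shifts $m$ by a constant. The mean field approximation misses the shift. The pair approximation does not record ages either. However, \emph{given the length of a queue, even a very unlikely length, the relevant average of the ages is asymptotically deterministic}, and the pair approximation computes it correctly.

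We borrow several ideas: the cavity method \cite{bramson,aldous}, the use of monotonicity and work conservation to pass to the steady state \cite{shneer}, quadratic drift estimates \cite{eryilmaz}, and interpolation between system sizes \cite{bayati}.

Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:balance} bounds the variance, and Section~\ref{sec:limit} reduces the large system to a single queue. Sections~\ref{sec:buddy} and~\ref{sec:ages} analyze this queue and the pair approximation side by side. Section~\ref{sec:proof} completes the proof, and Section~\ref{sec:concl} concludes.

\section{Model and main result}\label{sec:model}

\subsection{The redundancy-$d$ model}

There are $n\ge d\ge2$ PS servers of unit speed. Jobs arrive as a Poisson process of rate $n\lambda$. Each job places replicas at $d$ distinct, uniformly chosen servers and leaves when one replica completes. Replica sizes are i.i.d.\ exponential with mean one. A job whose servers hold $x_1,\dots,x_d$ replicas therefore leaves at rate $\sum_i1/x_i$. As in \cite{GVH}, replicas of the same job are called \emph{buddies}.

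The system is positive recurrent for $\lambda<1$ \cite[Proposition~3]{anton}. Let $q_n$ be the stationary queue length distribution of a server and $m_n$ its mean. By Little's law the mean response time is $m_n/(d\lambda)$. We write
\[
b=d-1,\qquad \eps=1-\lambda,\qquad \ell=\ln(1/\eps).
\]
The constants $c,C>0$ depend only on $d$ and may change from line to line.

\subsection{The two approximations}

By \cite[Theorem~1]{GVH}, the mean field approximation is the probability distribution
\begin{equation}\label{eq:mf}
q_{\rm mf}(x)=\eps\prod_{y=1}^x\frac{d\lambda}{1+b\lambda y/m_{\rm mf}},
\end{equation}
where $m_{\rm mf}$ is its mean.

The pair approximation \cite[Section~4.2 and Appendix~B]{GVH} describes the number $p(\vec x)$ of jobs, per server, whose servers have lengths $\vec x\in\{1,2,\dots\}^d$. For a symmetric $p\ge0$ with marginal $p(x)$, put
\begin{equation}\label{eq:defs}
q(x)=\frac{d\,p(x)}x,\qquad
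g(x)=\frac1{p(x)}\sum_{\vec x:\,x_1=x}\frac{p(\vec x)}{x_2},\qquad
k(x)=\frac1x+bg(x).
\end{equation}
Set $q(0)=1-\sum_{x\ge1}q(x)$, and $g(x)=0$ if $p(x)=0$. Thus $g(x)$ is the mean service rate of a buddy of a replica in a queue of length $x$. We call $p$ a \emph{fixed point} if $q$ is a probability distribution with finite variance and
\begin{multline}\label{eq:pair}
0=\lambda\prod_{i=1}^dq(x_i-1)+\sum_{i=1}^d\Big[d\lambda\,p(\vec x-e_i)+x_ik(x_i+1)\,p(\vec x+e_i)\\
-\Big(d\lambda+(x_i-1)k(x_i)+\frac1{x_i}\Big)p(\vec x)\Big].
\end{multline}
Here $e_i$ is a unit vector and $p$ vanishes when a coordinate is zero. Appendix~\ref{apx:exist} shows that a fixed point exists for every $\lambda\in(0,1)$. We write $q_{\rm pa}$ and $m_{\rm pa}$ for the distribution and the mean at any fixed point.

\subsection{Main result}

Define $\gamma=1-(\ln d)/b>0$, $\kappa=(2d-1)/b^2$ and, for $s>0$,
\begin{equation}\label{eq:SJ}
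S(s)=1-\int_0^1\Big(\frac{s\,u^d}{1-u+su}\Big)^{1/b}du,\qquad
J(s)=\kappa\int_0^s\frac{bt}{1+bt}\big(S(t)-S(1)\big)\,dt .
\end{equation}
We have $S(1)=d/(2d-1)$. Since $S$ is strictly decreasing, $J(1)>0$.

\begin{theorem}\label{th:main}
Fix $d\ge2$ and $K>0$. There is a constant $A=A(d,K)$ such that the following holds as $\lambda\uparrow1$, uniformly over $n\ge\eps^{-A}$ and over the fixed points of \eqref{eq:pair}.
\begin{enumerate}
\item[(a)] The pair approximation is exact:
\[
m_n-m_{\rm pa}\to0,\qquad \max_{0\le x\le K\ell}\Big|\frac{q_n(x)}{q_{\rm pa}(x)}-1\Big|\to0 .
\]
\item[(b)] The mean field error $m_n-m_{\rm mf}$ tends to $J(1)/\gamma>0$. For $d=2$ this limit is
\[
\frac{20+16\ln2-3\pi^2}{32(1-\ln2)}\approx0.1509 .
\]
\item[(c)] The mean queue length is
\[
m_n=\frac1\gamma\Big(\ell-\frac12\ln\frac{2\pi\ell}{b\gamma}+J(1)\Big)+o(1).
\]
\end{enumerate}
The same statements hold for the many-server limit, in which $n\to\infty$ first.
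\end{theorem}

A polynomial lower bound on $n$ is needed. The total number of jobs dominates an M/M/1 queue with load $\lambda$, so $m_n\ge d\lambda/(n\eps)$ and no $A<1$ can work.

For comparison, the many-server limit of the FCFS mean queue length with $d=2$ is $2(\ell-\lambda)/\lambda$ \cite{gardner,shneer}. By (c), the ratio of PS to FCFS in that limit tends to $1/(2-2\ln2)\approx1.63$. In the simulations of \cite{GVH} it is only $1.09$ at load $0.9$.

\section{Balance equations}\label{sec:balance}

In the stationary system with $n$ servers, list the servers of each job in random order. Let $p(\vec x)$ be the expected number of jobs with lengths $\vec x$, divided by $n$. Then \eqref{eq:defs} gives $q=q_n$, so the system and the pair approximation can be treated together. Let $Q,Q'$ be the lengths of two distinct servers in the first case, and independent variables with law $q$ in the second. Put $m=\E Q$.

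\begin{lemma}\label{lem:balance}
In the finite system and at every fixed point, $q(0)=\eps$ and
\begin{gather}
d\lambda\,q(x-1)=xk(x)q(x)\qquad(x\ge1),\label{eq:bal}\\
\Prob(Q>x)\le\lambda\,\Prob(Q\ge x)\qquad(x\ge0),\label{eq:geom}\\
\lambda\,\E(Q-Q')^2\le C(m+1).\label{eq:var}
\end{gather}
In particular $q(x)>0$ for all $x$, and $m\le1/\eps$.
\end{lemma}

\begin{proof}
In the finite system, \eqref{eq:bal} equates the crossing rates between levels $x-1$ and $x$. At a fixed point, sum \eqref{eq:pair} over $x_2,\dots,x_d$ and multiply by $d/x_1$. The result says that $d\lambda q(x-1)-xk(x)q(x)$ is constant in $x$. This sequence is summable, hence zero. Summing \eqref{eq:bal} and using symmetry gives $d\lambda=d(1-q(0))$.

Write $\langle f\rangle$ for the mean sum of $f$ over jobs, per server, so that $\langle f\rangle=\sum pf$ when $f$ depends only on $\vec x$. For $\varphi\ge0$ with $\varphi(0)=0$, equation \eqref{eq:bal} and symmetry give
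\[
\lambda\E\varphi(Q+1)-\E\varphi(Q)=\frac b2\Big\langle\big(\varphi(x_1)-\varphi(x_2)\big)\Big(\frac1{x_2}-\frac1{x_1}\Big)\Big\rangle .
\]
The choice $\varphi(y)=1[y>x]$ proves \eqref{eq:geom}, so all moments are finite. The choice $\varphi(y)=y^2$ gives
\[
D:=\big\langle(x_1-x_2)^2/x_2\big\rangle\le(2m+1)/b .
\]

Now balance the sum over jobs of $\psi=(x_1-x_2)^2$. New jobs add to it at rate $\lambda\E(Q-Q')^2$. Completed jobs remove $\langle\psi\sum_i1/x_i\rangle\le4dD$, where for $i>2$ we use $\psi\le2(x_1-x_i)^2+2(x_2-x_i)^2$. A jump of $x_1-x_2$ by $z$ raises $\psi$ by at least $2z(x_1-x_2)$. Other jobs arrive at both servers at the same rate. If $r_i$ is the rate at which other jobs leave the $i$th server, we obtain
\begin{equation}\label{eq:drift}
\lambda\E(Q-Q')^2\le4dD+2\big\langle(x_1-x_2)(r_1-r_2)\big\rangle .
\end{equation}

In the finite system $r_1-r_2=R_1-R_2$, where $R_i$ is the total departure rate from the $i$th server. By symmetry the last term of \eqref{eq:drift} is $4\langle(x_1-x_2)(R_1-d)\rangle$. At a server of length $x$, let $y$ run over the lengths of the queues holding its $bx$ buddies. Then $R-d=x^{-1}\sum_y(x-y)/y$. Both $x-y$ and $(x-y)/y$ decrease in $y$, so Chebyshev's sum inequality gives
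\[
(R-d)\sum_y(x-y)\le b\sum_y(x-y)^2/y .
\]
The last term of \eqref{eq:drift} is therefore at most $4bD$.

At a fixed point $r_i=(x_i-1)k(x_i)$, and the last term is $4\langle(x_1-x_2)(r_1-d)\rangle$. Here
\[
r_1-d=-\frac d{x_1}+b\,\frac{x_1-1}{x_1}\,\E\Big[\frac{x_1-x_2}{x_2}\,\Big|\,x_1\Big],
\]
with the expectation taken under $p$ normalized. The first part contributes $2d\langle\psi/(x_1x_2)\rangle\le2dD$. The second contributes at most $4bD$, by Chebyshev's sum inequality applied conditionally on $x_1$. This proves \eqref{eq:var}.
\end{proof}

\section{The dynamic graph and its limit}\label{sec:limit}

\subsection{A monotone coupling}

Following \cite{GVH}, view the jobs as the edges of a dynamic hypergraph and give each server a Poisson clock of rate one. At every tick, each job draws an independent uniform mark, and the ticking server removes its job with the smallest mark, if it has any.

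Suppose two copies with job sets $\mathcal A\subseteq\mathcal B$ share their arrivals, ticks and marks. If the job removed from $\mathcal B$ belongs to $\mathcal A$, it is also removed from $\mathcal A$. If $\mathcal A$ loses a job, so does $\mathcal B$. Hence \emph{the inclusion persists and $|\mathcal B\setminus\mathcal A|$ never increases}.

\subsection{The cavity queue}

Consider the following random tree. The root server receives jobs at rate $d\lambda$ over the whole time axis. Each job has $b$ further servers, each of which is the root of an independent copy of the tree. Start empty and run for time $t$. A change made beyond distance $r$ can affect the root only along a path of $r$ servers that tick in the appropriate order. The expected number of such paths is at most $(Ct^2)^r/r!$, which tends to zero. The dynamics are thus well defined.

The same bound holds with $n$ servers, and the bounded neighborhoods of two servers converge to independent trees. Let $Q^n(t)$ be the length of a server at time $t$ after an empty start, and $Q^\infty(t)$ that of the root. Then $Q^n(t)$ converges in law to $Q^\infty(t)$, and two servers become independent.

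Now start the tree empty at time $-t$ and let $t\uparrow\infty$. The job sets increase, and the mean length stays below $1/\eps$. Each server's job set therefore stabilizes on bounded time intervals. We call the resulting stationary process $Q(\cdot)$ at the root the \emph{cavity queue}.

Insert an extra job at the root at time $0$. It has no effect on the other jobs until it \emph{wins} a tick, that is, has the smallest mark. Given the evolution without it, it wins a tick at time $s$ with probability $1/(Q(s-)+1)$. The probability that it wins no tick up to time $a$ is thus
\begin{equation}\label{eq:M}
F(a)=\E M_a,\qquad M_a=\prod_{\text{ticks }s\in(0,a]}\Big(1-\frac1{X_{s-}}\Big),\qquad X_s=Q(s)+1 .
\end{equation}
Let $\eta=-F'/F$ be the corresponding hazard rate.

\begin{lemma}\label{lem:cavity}
The cavity queue is a stationary M/M/1-PS queue with arrival rate $d\lambda$ in which, in addition, a job of age $a$ is cancelled at rate $b\eta(a)$.
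\end{lemma}

\begin{proof}
Start at time $-t$. For a job at the root, run the $b$ subtrees below it without that job. Its \emph{patience} is the time until it would first win a tick at one of their roots. The job affects no other job before it leaves, so it is cancelled exactly when its patience expires, unless the root serves it first. Given the arrival times, patiences are independent of each other and of the clock and marks of the root.

As $t\uparrow\infty$, the patiences increase to i.i.d.\ variables with survival function $F^b$, and they stabilize on bounded intervals. A single queue is monotone in its patiences and in its starting time, so the two increasing limits can be taken in either order. Hence $Q(\cdot)$ is the limit of queues with these i.i.d.\ patiences, started empty in the distant past.
\end{proof}

\subsection{Rate of convergence}

\begin{lemma}\label{lem:rate}
Let $Q^n$ have law $q_n$ and let $Q$ be the length of the cavity queue. For all $n\ge d$, $\lambda<1$ and $x\ge0$,
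\[
|\Prob(Q^n\le x)-\Prob(Q\le x)|\le C(2d+1)^x\eps^{-1}n^{-1/9}.
\]
Moreover $\Prob(Q=0)=\eps$, the bound \eqref{eq:geom} holds for $Q$, and $\lambda\Var Q\le C(\E Q+1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: relaxation.} Couple a copy $\mathcal A$ started empty with a stationary copy $\mathcal B$. Let $\Omega_x$ be the set of states in which server 1 has length at most $x$ in $\mathcal A$ and is strictly longer in $\mathcal B$. Let $I_x$ be the expected total time spent in $\Omega_x$. The quantity $\E|\mathcal B\setminus\mathcal A|/n$ starts below $1/\eps$ and decreases at rate $\Prob(\Omega_0)$. Hence $I_0\le1/\eps$.

The set $\Omega_x$ can be left only through an arrival at server 1 or the removal of its last job in $\mathcal B\setminus\mathcal A$. These events have total rate at most $2d$. A tick of server 1 takes $\Omega_{x+1}\setminus\Omega_x$ into $\Omega_x$. Entries exceed exits by at most one, so $I_{x+1}-I_x\le1+2dI_x$ and $I_x\le2(2d+1)^x/\eps$. The difference below is nonincreasing in $t$ and is at most the probability of $\Omega_x$ at time $t$. Therefore
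\begin{equation}\label{eq:relax}
0\le\Prob(Q^n(t)\le x)-\Prob(Q^n\le x)\le\frac{2(2d+1)^x}{\eps t}.
\end{equation}

\emph{Step 2: doubling the system.} Fix $t\ge1$ and split $2n$ servers into halves $P_1,P_2$. With probability $\theta$ a job picks its servers among all $2n$, and otherwise within a random half. Let $\Psi$ be the number of servers of length at most $x$ at time $t$, after an empty start. Then $\E\Psi/(2n)$ equals $\Prob(Q^n(t)\le x)$ at $\theta=0$ and $\Prob(Q^{2n}(t)\le x)$ at $\theta=1$. By the perturbation formula for Poisson processes \cite[Chapter~19]{last}, its derivative in $\theta$ is $\lambda\int_0^t(\Delta^{\rm all}_s-\Delta^{\rm half}_s)\,ds$. Here $\Delta_s$ is the mean effect on $\Psi$ of inserting a job of the given kind at time $s$.

Draw the marks of the inserted job before its servers. Let $\sigma_u$ be the first tick after $s$ that it would win at server $u$ in the unmodified system, with $\sigma_u=t$ if there is none before $t$. Winning a tick affects the other jobs exactly as deleting that tick does. So if the job uses the server set $e$, its effect on $\Psi$ is
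\[
\sum_{u\in e}w_u\,1[\sigma_v\ge\sigma_u\text{ for all }v\in e].
\]
Here $w_u$ is the effect of deleting the tick $\sigma_u$ if $\sigma_u<t$, and the effect of adding one replica to $u$ at time $t$ otherwise. By the coupling, $|w_u|\le d$.

Let $\hat F_P(r)$ be the fraction of servers $v\in P$ with $\sigma_v\ge r$. Averaged over $e\subseteq P$, the effect is $d|P|^{-1}\sum_{u\in P}w_u\hat F_P(\sigma_u)^b+O(1/n)$. Hence
\[
|\Delta^{\rm all}_s-\Delta^{\rm half}_s|\le C\,\E\sup_{s\le r\le t}|\hat F_{P_1}(r)-\hat F_{P_2}(r)|+C/n .
\]
The two halves have the same mean by symmetry. To bound the variance, consider the Markov chain formed by the jobs and the set of servers whose time $\sigma_u$ has passed. It jumps at rate at most $4n$, and each jump changes at most one job and one element of that set. Two copies that differ by one job continue to differ by at most one job. They can disagree about a win only at a tick of one of the $d$ servers of that job. Each jump therefore changes the conditional expectation of $\hat F_{P_i}(r)$ by at most $Ct/n$. Summing the squared martingale increments gives $\Var\hat F_{P_i}(r)\le Ct^3/n$.

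By monotonicity in $r$, a grid of $L$ quantiles bounds the expected supremum by $C(1/L+\sqrt{Lt^3/n})$. Optimizing over $L$ gives $Ctn^{-1/3}$. Integrating over $s$ and $\theta$, and summing over the sizes $n,2n,4n,\dots$, we get
\[
|\Prob(Q^n(t)\le x)-\Prob(Q^\infty(t)\le x)|\le Ct^2n^{-1/3}.
\]

\emph{Step 3: conclusion.} Compare \eqref{eq:relax} at times $t<t'$, and let $n$ and then $t'$ tend to infinity. This shows that \eqref{eq:relax} also holds on the tree. Taking $t=n^{1/9}$ proves the stated rate. By \eqref{eq:relax} and \eqref{eq:geom}, the mean difference between the lengths of a server in $\mathcal A$ and $\mathcal B$ tends to zero as $t\to\infty$, uniformly in $n$. Two servers are thus asymptotically independent in steady state as well. The remaining claims follow from Lemma~\ref{lem:balance} by letting $n\to\infty$.
\end{proof}

\section{The rate at which buddies are served}\label{sec:buddy}

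From now on $q$, $Q$ and $m$ refer either to the cavity queue or to a fixed point of the pair approximation, and limits are taken as $\lambda\uparrow1$. The arguments apply along every sequence of loads and fixed points, which gives the uniformity in Theorem~\ref{th:main}.

\subsection{A common representation}

In both cases we construct a stationary process $X\ge1$, a Poisson process $N$ of ticks and an initial weight $Z$. Define $M_a$ as in \eqref{eq:M} and put $W_a=ZM_a$,
\[
F(a)=\E W_a,\qquad F(a)\eta(a)=-F'(a)=\E[W_a/X_a].
\]
We claim that \eqref{eq:bal} holds with $k(x)=1/x+bg(x)$, that
\begin{equation}\label{eq:f}
f_x(a)=\frac{d\lambda F(a)^b\,\E[W_a;X_a=x]}{xq(x)}
\end{equation}
is a probability density in $a$, and that $g(x)=\int_0^\infty\eta(a)f_x(a)\,da$.

\emph{Cavity case.} Take $X=Q+1$ and $Z=1$. A job is present at age $a$ if its patience exceeds $a$ and it has won no tick. The other jobs then evolve as they would without it. By the Mecke formula \cite[Theorem~4.1]{last}, $f_x$ is the age density of a random job in a queue of length $x$. We define $g(x)=\int\eta f_x$. Level crossing and Lemma~\ref{lem:cavity} give \eqref{eq:bal}. Since $M_a\le1$, we also have
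\begin{equation}\label{eq:fc}
f_x(a)\le F(a)^bk(x).
\end{equation}

\emph{Pair case.} Let $X$ be the stationary birth--death chain with birth rate $d\lambda$ and death rate $(x-1)k(x)$. By \eqref{eq:bal} it is reversible with law $xq(x)/m$. Take $N$ independent of $X$, so that $\E[M_a\mid X]=\exp(-\int_0^ads/X_s)$. Take $Z=mk(X_0)/(d\lambda)$, so that $\E[Z;X_0=x]=q(x-1)$.

Equation \eqref{eq:pair} is the stationary equation for $d$ independent copies of $X$, killed at rate $\sum_i1/x_i$, with source $\lambda\prod_iq(x_i-1)$. The rates are summable against $p$, and killing occurs almost surely. Integrating the equation along the killed semigroup therefore yields
\[
p(\vec x)=\lambda\int_0^\infty\prod_i\E[W_a;X_a=x_i]\,da .
\]
The claims about $f_x$ and $g$ now follow from \eqref{eq:defs}. By reversibility,
\begin{equation}\label{eq:fp}
f_x(a)=F(a)^b\,\E[M_ak(X_a)\mid X_0=x].
\end{equation}

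In both cases, summing \eqref{eq:bal} gives $\sum_xxq(x)g(x)=\lambda$. Since $xk(x)\ge1$, we have $q(x)\le\eps d^x$ and so $m\to\infty$. Lemmas~\ref{lem:balance} and~\ref{lem:rate} then give $\Var Q\le Cm$.

\subsection{First order}

Let $\delta=\int_0^\infty F(a)|\eta(a)-1/m|\,da$.

\begin{lemma}\label{lem:first}
We have $F(m\tau)\to e^{-\tau}$ for each $\tau\ge0$, and $\delta\to0$. For $\lambda$ close to one,
\begin{equation}\label{eq:dom}
f_x(a)\le CF(a)\Big(\frac1x+\frac1m\Big),\qquad
\Big|g(x)-\frac1m\Big|\le C\delta\Big(\frac1x+\frac1m\Big).
\end{equation}
\end{lemma}

\begin{proof}
The variance bound gives $X_0/m\to1$ in $L^1$ and $\Prob(X_0\le m/2)\le C/m$. In the pair case $\E|m/X_0-1|\le\E|1-Q/m|\to0$. Also, $g(X_0)$ is a conditional expectation of a variable with the law of $1/X_0$. Hence $Z\to1$ in $L^1$.

Some integer $y\in[m/4,m/2]$ has $\Prob(X_0=y)\le C/m^2$. Jumps from $y+1$ to $y$ occur at mean rate $d\lambda\Prob(X_0=y)$. So, with probability tending to one, $X>m/4$ throughout $[0,m\tau]$. On that event each tick adds $1/m+O((|X-m|+1)/m^2)$ to $-\ln M$. It follows that $M_{m\tau}$ and $W_{m\tau}$ tend to $e^{-\tau}$ in $L^1$.

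By Fatou's lemma, $\liminf m(F\eta)(m\tau)\ge e^{-\tau}$. The function $\tau\mapsto m(F\eta)(m\tau)$ has integral at most one, so by Scheff\'e's argument it converges to $e^{-\tau}$ in $L^1(d\tau)$. Consequently $\delta^+:=\int F(\eta-1/m)^+\,da\to0$.

Put $\beta=\sup_x(bg(x)-1/(2x))^+\le b$ and $h(x)=\frac32(1/x+\beta)$, so that $k\le h$. In the pair case, the generator of the killed chain applied to $1/x+\beta$ is at most
\[
-\frac{d\lambda}{x(x+1)}+\frac{k(x)-1/x-\beta}{x}\le-\frac{d\lambda}{x(x+1)}+\frac1{2x^2}\le0
\]
once $d\lambda\ge1$. Thus $M_ah(X_a)$ is a supermartingale. By \eqref{eq:fc} or \eqref{eq:fp}, we get $f_x(a)\le F(a)h(x)$ in both cases, and hence $g(x)\le1/m+\delta^+h(x)$. When $\delta^+\le1/(3b)$ this implies $\beta\le b/m+\beta/2$. So $\beta\le2b/m$, which proves \eqref{eq:dom}.

To get $\delta\to0$ it remains to control the tail of $F$. Let $H(a)=\E M_a$. In the cavity case $F=H$. In the pair case $Z\le C(1+m/X_0)$, and stationarity gives $H'(a)=-\E[M_a/X_0]$. So $F\le C(H-mH')$ in both cases. On the event $N_a\ge a/2$, Jensen's inequality gives $M_a\le(2/a)\sum_{\text{ticks }s\le a}e^{-a/(2X_{s-})}$. Therefore $H(a)\le e^{-a/8}+2\E e^{-a/(2X_0)}$, and
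\[
\limsup\frac1m\int_{Tm}^\infty F(a)\,da\le C\limsup\Big(\E\Big[\frac{X_0}me^{-Tm/(2X_0)}\Big]+H(Tm)\Big)\le Ce^{-T/2}.
\]
Thus $F(m\tau)$ also converges to $e^{-\tau}$ in $L^1(d\tau)$, and $\delta\to0$.
\end{proof}

\subsection{Size of the correction}

Write $\omega(a)=\exp(-c\sqrt{a/m})$, where $c$ may decrease from line to line.

\begin{lemma}\label{lem:size}
For $\lambda$ close to one and all $a\ge0$,
\[
\|W_a-e^{-a/m}\|_2\le C\omega(a)m^{-1/2},\qquad F(a)|\eta(a)-1/m|\le C\omega(a)m^{-2}.
\]
In particular $\delta=O(1/m)$ and $F\le C\omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:bal} and \eqref{eq:dom},
\begin{equation}\label{eq:ratio}
\frac{q(x-1)}{q(x)}=\frac{1+bx/m}{d}\big(1+O(\delta+\eps)\big)
\end{equation}
uniformly in $x\ge1$. This ratio is below $1-c$ for $x\le3m/4$ and above $1+c$ for $x\ge3m/2$. Hence
\begin{equation}\label{eq:tails}
\eps+\Prob(X_0\le m/2)\le Ce^{-cm},\qquad \Prob(X_0>x)\le Ce^{-cx}\quad(x\ge2m).
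\end{equation}
Together with the variance bound, and conditional Jensen for $g(X_0)$, this gives
\[
\|X_0-m\|_2\le Cm^{1/2},\qquad\|1/X_0-1/m\|_2\le Cm^{-3/2},\qquad\|Z-1\|_2\le Cm^{-1/2}.
\]

Let $\tau=a/m\ge1$. Except with probability $e^{-a/8}+4\Prob(X_0>2m\sqrt\tau)\le Ce^{-cm\sqrt\tau}$, at least $a/4$ ticks in $(0,a]$ find $X\le2m\sqrt\tau$. In that case $M_a\le e^{-\sqrt\tau/8}$. So for every $a\ge0$ and every random variable $Y$ with $|Y|\le Cm$,
\begin{equation}\label{eq:decay}
\|M_aY\|_2\le C\omega(a)\big(\|Y\|_2+e^{-cm}\big).
\end{equation}
Since $dM_s=-(M_{s-}/X_{s-})\,dN_s$, we have
\[
M_a-e^{-a/m}=-\int_0^ae^{-(a-s)/m}\Big[M_s\Big(\frac1{X_s}-\frac1m\Big)ds+\frac{M_{s-}}{X_{s-}}(dN_s-ds)\Big].
\]
Apply Minkowski's inequality to the first term and the martingale isometry to the second. Bounding both, and also $M_a(Z-1)$, by \eqref{eq:decay} proves the first estimate. For the second, write
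\[
F(a)\Big(\eta(a)-\frac1m\Big)=\E\Big[(W_a-e^{-a/m})\Big(\frac1{X_a}-\frac1m\Big)\Big]+e^{-a/m}\,\E\Big[\frac1{X_0}-\frac1m\Big].
\]
Cauchy--Schwarz bounds the first term. The last expectation is $O(m^{-2})$, because $\E X_0-m$ equals $1$ or $\Var Q/m$ and
\begin{equation}\label{eq:inv}
m^2\Big(\frac1x-\frac1m\Big)=-(x-m)+\frac{(x-m)^2}x .\qedhere
\end{equation}
\end{proof}

The error in \eqref{eq:ratio} is now $O(1/m)$. For $x=m+z\sqrt m$, multiplying these ratios shows that $q(x)/q(\lfloor m\rfloor)$ tends to $e^{-bz^2/(2d)}$ locally uniformly in $z$, and is always at most $Ce^{-c|z|}$. It follows that
\begin{equation}\label{eq:mode}
q(\lfloor m\rfloor)\sim\sqrt{b/(2\pi dm)} .
\end{equation}
It also follows that $(X_0-m)/\sqrt m$ converges, with all its moments, to a centered normal law with variance $d/b$.

\subsection{Second order}

\begin{lemma}\label{lem:second}
In both cases, with $\phi(\tau)=\kappa(e^{-b\tau}-S(1))$,
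\[
\int_0^\infty F(a)\Big|\eta(a)-\frac1m-\frac{\phi(a/m)}{m^2}\Big|\,da=o(1/m).
\]
\end{lemma}

\begin{proof}
Put $\tau=a/m$ and $\zeta(a)=\E[W_a(X_a-m)]$. Then $\zeta(0)=1$, and $|\zeta|\le C$ by Lemma~\ref{lem:size}. By \eqref{eq:inv}, \eqref{eq:tails} and the normal limit, uniformly in $a$,
\begin{equation}\label{eq:etazeta}
m^2F(a)(\eta(a)-1/m)=-\zeta(a)+(d/b)e^{-\tau}+o(1).
\end{equation}

In the cavity case let $\Gamma_a=\sum_j\eta(a_j)$, where the $a_j$ are the ages of the jobs present at time $a$. In the pair case let $\Gamma_a=(X_a-1)g(X_a)$. Under the weight $W$, the process $X$ moves up at rate $d\lambda$, is killed at rate $1/X$, and moves down at rate $(X-1)/X+b\Gamma$. Hence
\begin{equation}\label{eq:zeta}
\zeta'=(d\lambda-2)F+(m+1)F\eta-b\,\E[W_a\Gamma_a].
\end{equation}

Let $\tilde\Gamma_a=\Gamma_a-(X_a-1)/m$. We claim that $\E[W_a\tilde\Gamma_a]=o(1/m)$ uniformly in $a$. In the pair case, \eqref{eq:dom} and $\E g(X_0)=\lambda/m$ give $\|\tilde\Gamma_a\|_2\le C/m$ and $\E\tilde\Gamma_a=-\eps+O(m^{-3/2})$. The claim then follows from Lemma~\ref{lem:size}.

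In the cavity case $\tilde\Gamma_a=\sum_j(\eta(a_j)-1/m)$ has mean $-\eps$, and $|W_a-e^{-\tau}|\le1$. Fix $T$. By Lemma~\ref{lem:size}, the jobs of age at most $Tm$ contribute $O(1/m)$ to $\tilde\Gamma_a$ in $L^2$. They therefore contribute $O(m^{-3/2})$ to $\E[(W_a-e^{-\tau})\tilde\Gamma_a]$. By \eqref{eq:f}, the older jobs contribute at most
\[
d\int_{Tm}^\infty F|\eta-1/m|\le\frac Cm\int_T^\infty e^{-c\sqrt u}\,du .
\]
Letting $T\to\infty$ proves the claim.

Thus $\E[W_a\Gamma_a]=F+(\zeta-F)/m+o(1/m)$. Insert this and \eqref{eq:etazeta} into \eqref{eq:zeta}. The terms of order one cancel, leaving
\[
m\zeta'=-d\,\zeta+(d^2/b)e^{-\tau}+o(1).
\]
So $\zeta(m\tau)\to(d^2/b^2)e^{-\tau}-\kappa e^{-(b+1)\tau}$. By \eqref{eq:etazeta}, $m^2F(\eta-1/m)$ tends to $e^{-\tau}(\kappa e^{-b\tau}-d/b^2)=e^{-\tau}\phi(\tau)$. Lemma~\ref{lem:size} justifies dominated convergence.
\end{proof}

\section{Ages of the jobs in a queue of given length}\label{sec:ages}

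By Lemma~\ref{lem:second}, the correction to $g(x)$ depends on the ages only through
\[
S_m(x)=\int_0^\infty e^{-ba/m}f_x(a)\,da .
\]
We need this quantity at queue lengths whose probability is exponentially small in $m$.

\begin{lemma}\label{lem:ages}
In both cases, $S_m(x)\to S(s)$ whenever $x/m\to s\in(0,\infty)\setminus\{1\}$.
\end{lemma}

Put $\rho(s)=b+1/s$, and let $s_\tau=1+(s-1)e^{-b\tau}$ be the solution of $\dot s_\tau=b(1-s_\tau)$ started at $s$. Then $\exp(-\int_0^\tau\rho(s_u)\,du)=e^{-(b+1)\tau}(s/s_\tau)^{1/b}$. An integration by parts shows that \eqref{eq:SJ} can be written as
\begin{equation}\label{eq:Sflow}
S(s)=\int_0^\infty e^{-b\tau}\rho(s_\tau)\,e^{-\int_0^\tau\rho(s_u)du}\,d\tau .
\end{equation}
Differentiating along the flow gives $b(1-s)S'=(b+\rho)S-\rho$.

\subsection{Proof for the pair approximation}

By \eqref{eq:dom}, $mk(x)\to\rho(s)$ and the death rate of $X$ tends to $1+bs$, locally uniformly in $s=x/m>0$. Started from $x$, the process $X_{m\tau}/m$ therefore converges in probability to $s_\tau$, uniformly on bounded intervals \cite{kurtz}. Equation \eqref{eq:fp}, Lemma~\ref{lem:first} and Fatou's lemma give
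\[
\liminf mf_x(m\tau)\ge\rho(s_\tau)\,e^{-\int_0^\tau\rho(s_u)du}.
\]
Both $mf_x(m\tau)$ and the right side are probability densities in $\tau$, so the former converges to the latter in $L^1$. The claim follows from \eqref{eq:Sflow}. \qed

\subsection{Proof for the cavity queue}

Here the queue length is not a Markov process. We use level crossings to show that the conditional variance of the relevant average vanishes.

Let $U=Q^{-1}\sum_je^{-ba_j/m}\in[0,1]$, with $U=0$ for an empty queue. Write $\E_x$ for expectation given $Q=x$, so that $S_m(x)=\E_xU$. Job $j$ leaves at rate $r_j=1/Q+b\eta(a_j)$, and we put $R=\sum_jr_j$. All estimates below are uniform for $s=x/m$ in compact subsets of $(0,\infty)\setminus\{1\}$. By Lemma~\ref{lem:second} and \eqref{eq:dom},
\begin{equation}\label{eq:R}
\E_x\Big|R-1-bs-\frac{\kappa bs}m\big(U-S(1)\big)\Big|=o(1/m).
\end{equation}

Let $\Phi$ be a polynomial and let $G_y$ be the mean drift of $\Phi(U)$ given $Q=y$. We always have $G_y=O(1+y/m)$. Ageing changes $U$ at rate $-bU/m$. An arrival changes it to $U^+=U+(1-U)/(y+1)$. For $y\ge2$, the departure of job $j$ changes it to $U^{-j}=U+(U-e^{-ba_j/m})/(y-1)$. These last increments sum to zero over $j$, so only the variation of $r_j$ matters to first order. For $y$ of order $m$, the bounds \eqref{eq:dom} and $\delta=O(1/m)$ give
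\[
\E_y\sum_jr_j\big(\Phi(U^{-j})-\Phi(U)\big)=O(m^{-2}),
\]
and therefore
\begin{equation}\label{eq:G}
G_y=\E_y\Big[\Big(-\frac{bU}m+\frac{d(1-U)}y\Big)\Phi'(U)\Big]+O(m^{-2}).
\end{equation}

Stationarity of $\Phi(U)1[Q\le x]$ means that
\[
\sum_{y\le x}q(y)G_y-d\lambda q(x)\E_x\Phi(U^+)+q(x+1)\E_{x+1}\sum_jr_j\Phi(U^{-j})=0 .
\]
Divide by $d\lambda q(x)=q(x+1)\E_{x+1}R$ to obtain
\begin{multline}\label{eq:cross}
\E_{x+1}\Phi(U)-\E_x\Phi(U)=\frac{\E_x[(1-U)\Phi'(U)]}x-\frac1{d\lambda}\sum_{y\le x}\frac{q(y)}{q(x)}G_y\\
-\frac{\Cov_{x+1}(R,\Phi(U))}{\E_{x+1}R}+O(m^{-2}).
\end{multline}
For $s<1$, the weights $q(y)/q(x)$ decay geometrically in $x-y$ by \eqref{eq:ratio}, and their sum tends to $d/(b(1-s))$. For $s>1$, use $\sum_yq(y)G_y=0$ to replace $\sum_{y\le x}$ by $-\sum_{y>x}$. The weights again decay geometrically, and their signed sum has the same limit.

By \eqref{eq:R} and \eqref{eq:G}, the right side of \eqref{eq:cross} is $O(1/m)$. Every conditional moment of $U$ thus has increments of order $1/m$ in $x$. We may therefore replace $G_y$ by $G_x$ in \eqref{eq:cross}, at a cost of $o(1/m)$. This gives
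\begin{equation}\label{eq:transport}
m\big(\E_{x+1}\Phi(U)-\E_x\Phi(U)\big)=\frac{\E_x[((b+\rho)U-\rho)\Phi'(U)]}{b(1-s)}-\frac{\kappa bs}{1+bs}\Cov_x(U,\Phi(U))+o(1).
\end{equation}

By the Arzel\`a--Ascoli theorem, along a subsequence $\E_xU$ and $\Var_xU$ converge locally uniformly to locally Lipschitz functions $\mu(s)$ and $v(s)$ with values in $[0,1]$. Apply \eqref{eq:transport} with $\Phi(u)=u^2$, and subtract $2\E_xU$ times the equation for $\Phi(u)=u$. The covariances combine into the third central moment of $U$, whose absolute value is at most $\Var_xU$. Hence, almost everywhere,
\[
\Big|v'-\frac{2(b+\rho)}{b(1-s)}\,v\Big|\le\kappa v .
\]
Along the flow, this says that $\frac{d}{d\tau}v(s_\tau)\ge\big(2b+2\rho(s_\tau)-\kappa b|1-s_\tau|\big)v(s_\tau)$. The coefficient tends to $2(b+d)>0$. Since $v$ is bounded, $v(s)=0$.

With $v=0$, equation \eqref{eq:transport} becomes $b(1-s)\mu'=(b+\rho)\mu-\rho$, which $S$ also satisfies. The difference $(\mu-S)(s_\tau)$ then grows at exponential rate $b+\rho(s_\tau)$ and is bounded, so it is zero. Every subsequential limit equals $S$, which proves Lemma~\ref{lem:ages}. \qed

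\section{Proof of the main theorem}\label{sec:proof}

Lemma~\ref{lem:second} and \eqref{eq:dom} give $m^2(g(y)-1/m)=\kappa(S_m(y)-S(1))+o(1+m/y)$. Hence, uniformly in $y\ge1$,
\[
\ln\frac{yk(y)}{1+by/m}=\frac1m\Big(\frac{\kappa by/m}{1+by/m}\big(S_m(y)-S(1)\big)+o(1)\Big).
\]
Sum over $y\le x$, using Lemma~\ref{lem:ages} and bounded convergence. Since $\eps m\to0$ by \eqref{eq:tails}, equation \eqref{eq:bal} yields
\begin{equation}\label{eq:final}
q(x)=\eps\,e^{-J(x/m)+o(1)}\prod_{y=1}^x\frac d{1+by/m},
\end{equation}
uniformly for $x/m$ bounded. This holds for the cavity queue and for the pair approximation, each with its own mean $m$.

We have $\int_0^1\ln(d/(1+bt))\,dt=\gamma$. By the trapezoidal rule, the product in \eqref{eq:final} at $x=\lfloor m\rfloor$ is asymptotic to $d^{-1/2}e^{\gamma m}$. Comparing with \eqref{eq:mode} gives
\begin{equation}\label{eq:mean}
\gamma m+\tfrac12\ln(2\pi m/b)=\ell+J(1)+o(1).
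\end{equation}
Solving for $m$ gives the expansion in (c) in both cases. The two means thus differ by $o(1)$. Such a change in $m$ alters the right side of \eqref{eq:final} by a factor $1+o(1)$. This proves (a) and (c) for the cavity queue, which is the many-server limit by Lemma~\ref{lem:rate}.

For the mean field approximation, \eqref{eq:mf} gives $q_{\rm mf}(x)\le\eps d^x$, so $m_{\rm mf}\to\infty$. It also gives \eqref{eq:ratio} with $\delta=0$. The bound $\eps\le Ce^{-cm}$ and \eqref{eq:mode} were derived from \eqref{eq:ratio} alone, so they hold here too. Hence \eqref{eq:final} and \eqref{eq:mean} hold for $m_{\rm mf}$ with $J$ replaced by zero. Subtracting proves (b) for the cavity queue. The value for $d=2$ is computed in Appendix~\ref{apx:const}.

Finally we pass to finite $n$. By \eqref{eq:tails}, we may enlarge $K$ so that the cavity queue satisfies $\Prob(Q>K\ell)\le\eps^2$. By \eqref{eq:final}, there is a constant $B=B(d,K)$ such that $q(x)\ge\eps^B$ for $x\le K\ell$ and $\lambda$ close to one. Take $A=9(K\ln(2d+1)+B+3)$. For $n\ge\eps^{-A}$ and $x\le K\ell$, the error in Lemma~\ref{lem:rate} is at most $C\eps^{B+2}$. So $q_n(x)/q(x)\to1$ uniformly in this range. By \eqref{eq:geom}, the sums of $\Prob(Q^n>x)$ and of $\Prob(Q>x)$ over $x>K\ell$ are $O(\eps)$. Hence $m_n-m\to0$. \qed

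\section{Conclusions and future work}\label{sec:concl}

For PS servers with i.i.d.\ exponential replicas, the error of the pair approximation vanishes in heavy traffic once the system is polynomially large. The error of the mean field approximation tends to a positive constant. This is compatible with the simulations of \cite{GVH}, which indicate that the pair approximation is inexact at a fixed load.

Several questions remain open. Our proof gives no rate for the error of the pair approximation, and we have not tried to optimize the exponent $A$. We have not treated the triplet approximation or the pair approximations for the other disciplines in \cite{GVH}. The much larger errors reported there for Last-Come-First-Served suggest that exactness depends on the discipline.

\appendix

\section{Existence of a fixed point}\label{apx:exist}

Restrict \eqref{eq:pair} to $\{1,\dots,L\}^d$. Keep the source term, suppress upward moves at level $L$, and replace the upward rate $d\lambda$ by $d\lambda'$, where $\lambda'=\lambda(1-q(L))^b$. The right side is then a continuous vector field on the compact convex set of symmetric $p\ge0$ with $q(0)\ge0$.

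Under this field, $q$ evolves as a birth--death distribution on $\{0,\dots,L\}$ with rates $d\lambda'$ and $xk(x)$. Hence neither $q(0)$ nor any $p(\vec x)$ decreases when it is zero, and the field lies in the tangent cone of the set. By Brouwer's theorem it has a zero.

At this zero, \eqref{eq:bal} holds for $x\le L$ with $\lambda'\le\lambda$ in place of $\lambda$. The proof of \eqref{eq:geom} then gives $q(x)\le\lambda^x$, uniformly in $L$. Take a pointwise convergent subsequence as $L\to\infty$. The geometric bound lets all sums pass to the limit, and the limit is a fixed point.

\section{The constant for two replicas}\label{apx:const}

For $d=2$ we have $\kappa=3$, $\gamma=1-\ln2$ and $S(1)=2/3$. Put $t=1-s$ and $r(t)=\sum_{i\ge3}t^i/i$. Then $S(s)=1-s\,r(t)/t^3$, and a partial fraction expansion of $s^2/((1+s)t^3)$ gives
\[
J(1)=1-\ln2-3\int_0^1r(t)\Big(\frac1{2t^3}-\frac3{4t^2}+\frac1{8t}+\frac1{8(2-t)}\Big)dt .
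\]
The integrals of $r(t)$ against $t^{-3}$, $t^{-2}$, $t^{-1}$ and $(2-t)^{-1}$ are, in this order,
\[
\frac34,\qquad\frac12,\qquad\frac{\pi^2}6-\frac54,\qquad\frac{\pi^2}{12}+\frac94-4\ln2 .
\]
Therefore $J(1)=\frac58+\frac12\ln2-\frac{3\pi^2}{32}$. Dividing by $\gamma$ gives the value in Theorem~\ref{th:main}(b).

\end{document}
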